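# Just enough randomness: the seed length of the dithering in quantized compressive sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantized compressive sensing (QCS), a random dithering makes the uniform scalar quantizer compatible with every matrix having the restricted isometry property (RIP). Existing guarantees draw one independent random variable per measurement. We determine, up to an additive constant, how many random bits are needed. For sparse signals or low-rank matrices in dimension $n$, a resolution $\delta\le1$ and enough measurements, a uniform error $\rho\delta$ with failure probability $\zeta$ costs $\log_2\big(n\log(e/\delta)/(\zeta\rho^2)\big)+O(1)$ bits. This number depends neither on the signal complexity nor on the number of measurements. It is attained by iterating the projected back projection (PBP), and the lower bound holds for every decoder. For sparse signals we also find the exact order of the minimax error, logarithms included, for any number of seeds. Finally, we show that at fine resolutions, linear pseudorandom generators need far more bits than general ones.

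## 1 Introduction

Compressive sensing estimates a low-complexity signal $x\in\mathbb R^n$ from $m\le n$ linear measurements $\Phi x$. Once these are quantized, the RIP of $\Phi$ no longer ensures that the error decays with $m$. Xu, Schellekens and Jacques [1], and Xu and Jacques [2], restore this decay with the model
$$
y=\mathsf A(x):=\mathcal Q(\Phi x+\xi),\qquad \mathcal Q(\cdot):=\delta\lfloor\cdot/\delta\rfloor, \tag{1}
$$
where the *dithering* $\xi$ is uniform on $[0,\delta)^m$. Their guarantee is universal. Whatever the RIP matrix, most draws of $\xi$ allow PBP to estimate all signals at once.

The dithering must be generated in the sensor, typically from a short seed. This raises the question studied here: *how long must the seed be for universality to survive, and does the choice of generator matter?*

**Contributions:** A *generator* with $N$ seeds is a list $\xi^1,\dots,\xi^N\in\mathbb R^m$, from which one vector is drawn uniformly. We obtain three results.

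First, the least number of seeds that gives error $\rho\delta$ with probability $1-\zeta$, for every RIP matrix, is of order $n\log(e/\delta)/(\zeta\rho^2)$ (Thm. 3.4).

Second, for $k$-sparse signals, the best generator and decoder have, on the worst RIP matrix, a mean uniform error of exact order
$$
\delta\,\min\Big\{1,\ \Big(\frac km\log\frac{en}{k\delta}+\frac nN\log\frac e\delta\Big)^{1/2}\Big\}
$$
(Thm. 3.6). The first term is unavoidable for any law of the dithering. Thus the rate $O(1/m)$ envisaged at the end of [1] cannot follow from the RIP alone.

Third, if $\delta\le k^{-1/2}$, linear generators need at least of order $k\log(n/k)$ bits (Thm. 4.1). This class includes shift registers, congruential generators and the Mersenne Twister. With fewer bits, a single RIP matrix with bounded entries defeats every seed. An explicit linear generator matches this bound up to logarithmic factors.

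**Prerequisites and Assumptions:** The symbols $C,c>0$ denote absolute constants that may change from line to line, and $\asymp$ is equality up to such constants. The Euclidean unit ball is $\mathbb B^n$, and $\mathbf e_1,\dots,\mathbf e_n$ is the canonical basis. We treat two signal models:

- $\mathcal K_j$ is the set of $jk$-sparse vectors, with $k\ge2$, $d:=k$ and $\alpha:=en/k$;
- $\mathcal K_j$ is the set of vectorized $n_1\times n_2$ matrices of rank at most $jr$, with $r\ge2$, $n=n_1n_2$, $d:=r(n_1+n_2)$ and $\alpha:=e$.

Signals belong to $\mathcal K\cap\mathbb B^n$, where $\mathcal K:=\mathcal K_1$. In both models, $\mathcal K$ contains all 2-sparse vectors. For $j\le4$ and $0<\eta\le1$, the set $\mathcal K_j\cap\mathbb B^n$ contains an $\eta$-net of log-cardinality at most $Cd\log(\alpha/\eta)$ [16, 17].

Let $\mathcal R_\epsilon$ be the class of $m\times n$ matrices such that $|\frac1m\|\Phi u\|^2-\|u\|^2|\le\epsilon\|u\|^2$ for all $u\in\mathcal K_4$. We always assume
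$$
0<\delta\le1,\qquad 0<\epsilon\le\tfrac14,\qquad C_0\,\epsilon^{-2}d\log\alpha\le m\le n, \tag{2}
$$
with $C_0$ a large absolute constant. This is the usual range in which sub-Gaussian matrices have the RIP. We set
$$
\lambda:=\log\frac e\delta,\qquad w:=d\log\frac{\alpha m}{d\delta}.
$$
The best uniform error achievable from (1) is
$$
E(\Phi,\xi):=\inf_{\mathsf D}\ \sup_{x\in\mathcal K\cap\mathbb B^n}\|\mathsf D(\mathsf A(x))-x\|,
$$
where the decoder $\mathsf D$ is arbitrary and may depend on $\Phi$ and $\xi$. If two signals have the same measurements, $E$ is at least half their distance.

A generator is *$(\rho,\zeta)$-universal* if, for every $\Phi\in\mathcal R_\epsilon$, at most $\zeta N$ seeds have $E(\Phi,\xi^s)>\rho\delta$.

**Paper organization:** Sec. 2 bounds the error of PBP and its iterates for one table of ditherings, simultaneously for all RIP matrices. Sec. 3 proves the converse bounds and deduces the main theorems. Sec. 4 examines standard generators.

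**Related works:** Dithered quantization with arbitrary RIP matrices is studied in [1, 2, 3]. For sub-Gaussian matrices, Lasso-type guarantees appear in [4, 5] and near-optimal $1/m$ rates in [6]. The ditherings in these works have independent entries. Derandomization in compressive sensing has mainly concerned the matrix (see, *e.g.*, [7]).

Limited randomness in quantization has been studied for a single scalar [8]. For a fixed vector under a randomized Hadamard transform, [9] uses one common offset and [10] a pairwise independent dithering. These are guarantees in expectation for a fixed input. We are not aware of earlier bounds on the seed length of the dithering for uniform recovery.

Sampling a short list of seeds is Newman's idea [11], and our count resembles the tight bounds for extractors in [12]. A direct union bound over all matrices would use at least $mn$ seeds. Reaching the optimum requires treating matrices, signals and seeds in a single random process. We also borrow the separate treatment of measurements near a discontinuity from [2], nets built by random rounding from [13], and the combination of a second moment bound with concentration from [14].

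## 2 PBP reconstruction error with a table of ditherings

Following [1], we use the *limited projection distortion* (LPD)
$$
\nu(\Phi,\xi):=\sup_{u,v\in\mathcal K_2\cap\mathbb B^n}\tfrac1m|\langle\mathsf A(u)-\Phi u,\Phi v\rangle|.
$$
Let $\mathcal P_{\mathcal K}$ be a projector onto $\mathcal K$. Set $x^0=0$ and
$$
x^{t+1}=\mathcal P_{\mathcal K}\big(x^t+\tfrac1m\Phi^\top(y-\Phi x^t)\big).
$$
The first iterate is the PBP estimate, and the sequence is iterative hard thresholding [15]. It does not use the seed. We recall the standard error bound.

**Lemma 2.1 (Error of iterated PBP).** *If $\Phi\in\mathcal R_\epsilon$, then $\|x^t-x\|\le(2\epsilon)^t+4\nu(\Phi,\xi)$ for all $x\in\mathcal K\cap\mathbb B^n$. In particular, $E\le4\nu$.*

*Proof.* Let $a$ be the vector projected at step $t+1$. Since $\|x^{t+1}-a\|\le\|x-a\|$, we have $\|x^{t+1}-x\|^2\le2\langle a-x,x^{t+1}-x\rangle$. Moreover,
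$$
a-x=(I-\tfrac1m\Phi^\top\Phi)(x^t-x)+\tfrac1m\Phi^\top(y-\Phi x).
$$
Polarizing the RIP gives $\|x^{t+1}-x\|\le2\epsilon\|x^t-x\|+2\nu$. The claim follows by induction. ∎

The main result of this section controls the LPD of all RIP matrices with one table.

**Proposition 2.2 (LPD for all RIP matrices).** *Let $1\le J\le N$, and draw $\xi^1,\dots,\xi^N$ independently and uniformly in $[0,\delta)^m$. With probability at least $1-e^{-mn}$, for all $\Phi\in\mathcal R_\epsilon$ and all sets $\mathcal J$ of $J$ seeds,*
$$
\frac1J\sum_{s\in\mathcal J}\nu(\Phi,\xi^s)\le C\delta\Big(\frac{w+\log(eN/J)}m+\frac{n\lambda}J\Big)^{1/2}. \tag{3}
$$

We work with $m\times J$ arrays, whose $M:=mJ$ entries are indexed by $\iota$. For weights $\mu_\iota\ge0$ of total mass at most one, write $\|Z\|_\mu^2:=\sum_\iota\mu_\iota Z_\iota^2$. The norm for the uniform weights $1/M$ is denoted $\|\cdot\|_{\rm u}$. Define
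$$
\mathcal Z:=\{\Phi X:\ \Phi\in\mathcal R_\epsilon,\ X=(x_1,\dots,x_J),\ x_s\in\mathcal K_2\cap\mathbb B^n\}.
$$
Every $Z\in\mathcal Z$ has $\|Z\|_{\rm u}\le\sqrt2$. A RIP matrix can concentrate its measurements on few entries, so we need nets that are valid for arbitrary weights.

**Lemma 2.3 (One net for all weights).** *For $0<\tau\le1$, there is a set $\mathcal Z_\tau$ of arrays with*
$$
\log|\mathcal Z_\tau|\le C\Big(mn\log\frac e\tau+Jd\log\frac{\alpha m}{d\tau}\Big)
$$
*such that, for every $Z\in\mathcal Z$ and all weights $\mu$, some $Z'\in\mathcal Z_\tau$ satisfies $\|Z-Z'\|_\mu\le\tau$.*

*Proof.* Let $Z=\Phi X$ and $\gamma:=\tau/2$. Replace each $x_s$ by its nearest point $x_s'$ in a fixed $\gamma\sqrt{d/(2m)}$-net of $\mathcal K_2\cap\mathbb B^n$. Then $\|\Phi(x_s-x_s')\|\le\gamma\sqrt d$. Rounding the entries of $\Phi(x_s-x'_s)/\gamma$ towards zero gives $a_s\in\mathbb Z^m$ with $\|a_s\|_1\le\|a_s\|^2\le d$.

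Next, round each entry of $\Phi$ to an adjacent point of $\gamma\mathbb Z$, independently and without bias, and call the result $\Phi'$. Every entry of $(\Phi-\Phi')X'$ has second moment at most $\gamma^2/4$. Some outcome therefore satisfies $\|(\Phi-\Phi')X'\|_\mu\le\gamma/2$. For this outcome,
$$
Z':=\Phi'X'+\gamma(a_1,\dots,a_J)
$$
satisfies $\|Z-Z'\|_\mu\le3\gamma/2\le\tau$.

It remains to count the possible $Z'$. Since $\|\Phi\|_F^2\le2mn$, every outcome obeys $\sum_{ij}|\Phi'_{ij}|/\gamma\le4mn/\tau$. For integers $p,R$, at most $2^{\min(p,R)}\binom{p+R}p$ points of $\mathbb Z^p$ have $\ell_1$-norm at most $R$. There are thus at most $(C/\tau)^{mn}$ choices of $\Phi'$ and $(Cm/d)^d$ choices of each $a_s$. Multiplying by the number of choices of $X'$ gives the bound. ∎

*Proof of Prop. 2.2.* Fix $\mathcal J$, and let $\Xi=(\xi_\iota)$ be the array of its ditherings. Put $\Delta(Z):=\mathcal Q(Z+\Xi)-Z$. For fixed $Z$, the entries of $\Delta(Z)$ are independent and centered. They lie in $(\xi_\iota-\delta,\xi_\iota]$, so
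$$
|\Delta(Z)_\iota|\le\delta,\qquad|\Delta(Z)_\iota-\Delta(Z')_\iota|\le\delta\qquad\text{for all }Z,Z'. \tag{4}
$$
For every $\Phi\in\mathcal R_\epsilon$, the left side of (3) is at most
$$
\Psi:=\sup_{Z,V\in\mathcal Z}\frac1M\sum_\iota\Delta(Z)_\iota V_\iota .
$$
Let $H:=mn\lambda+Jw$. For each integer $j\ge1$, set $\eta:=4^{-j}$, $\tau:=8^{-j}\delta$ and $D:=CjH$. By Lemma 2.3, we can choose $C\ge1$ so that $|\mathcal Z_\tau|\le e^D$.

*(i) Entries near a discontinuity.* Fix $Z',V'\in\mathcal Z_\tau$ with $\|V'\|_{\rm u}^2\le3$, and define
$$
\mu_\iota:=\frac{(V'_\iota)^2}{3M},\qquad T:=\{\iota:\operatorname{dist}(Z'_\iota+\xi_\iota,\delta\mathbb Z)\le\eta\delta\}.
$$
The indices belong to $T$ independently, each with probability $2\eta$. Hence $Y:=\sum_{\iota\in T}\min(1,D\mu_\iota/\eta)$ is a sum of independent variables in $[0,1]$, with mean at most $2D$. It follows that $\mathbb Ee^Y\le e^{4D}$ and $\mathbb P(Y>8D)\le e^{-4D}$.

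By a union bound, outside an event of probability at most $2e^{-2H}$, we have $Y\le8D$ for all $j$ and all such pairs. The set $T_1:=\{\iota\in T:\mu_\iota\ge\eta/D\}$ then satisfies
$$
|T_1|\le8D,\qquad\mu(T\setminus T_1)\le8\eta. \tag{5}
$$

*(ii) Covering the products.* Assume (5), and let $Z,V\in\mathcal Z$. Choose $V'\in\mathcal Z_\tau$ with $\|V-V'\|_{\rm u}\le\tau$, so that $\|V'\|^2_{\rm u}\le3$. For the associated weights $\mu$, choose $Z'\in\mathcal Z_\tau$ with $\|Z-Z'\|_\mu\le\tau$. The set $F:=\{\iota:|Z_\iota-Z'_\iota|>\eta\delta\}$ has
$$
\mu(F)\le\tau^2/(\eta\delta)^2=\eta.
$$

Outside $F$, the array $\delta^{-1}(\mathcal Q(Z+\Xi)-\mathcal Q(Z'+\Xi))$ takes values in $\{0,\pm1\}$, and it vanishes outside $F\cup T$. Let $\chi$ equal this array on $T_1\setminus F$ and zero elsewhere. Then $\Delta(Z)-\Delta(Z')-\delta\chi$ equals $Z'-Z$ outside $F\cup(T\setminus T_1)$. On that set, it is bounded by $\delta$ because of (4). Therefore
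$$
\|\Delta(Z)-\Delta(Z')-\delta\chi\|_\mu^2\le\tau^2+9\eta\delta^2\le10\eta\delta^2.
$$
Writing $\circ$ for the entrywise product, we get
$$
\|\Delta(Z)\circ V-(\Delta(Z')+\delta\chi)\circ V'\|_{\rm u}\le\delta\tau+\sqrt{30\eta}\,\delta\le6\cdot2^{-j}\delta.
$$
Given $Z'$ and $V'$, there are at most $3^{8D}$ choices of $\chi$. So, for every $j\ge1$, the class $\{\Delta(Z)\circ V\}$ is covered by $e^{CjH}$ balls of radius $6\cdot2^{-j}\delta$.

*(iii) Expectation.* For every $\Xi$, this class lies in the $\|\cdot\|_{\rm u}$-ball of radius $\sqrt2\delta$. Symmetrize, and apply Dudley's entropy bound conditionally on $\Xi$ [18]. Since $H\ge m+J\ge\sqrt M$, this gives
$$
\mathbb E\Psi\le\frac{C\delta}{\sqrt M}\sum_{j\ge1}2^{-j}\sqrt{jH}+C\delta e^{-2H}\le C\delta\Big(\frac wm+\frac{n\lambda}J\Big)^{1/2}. \tag{6}
$$

*(iv) Concentration.* Let $\Psi_\iota$ be the infimum of $\Psi$ over the single variable $\xi_\iota$. Changing $\xi_\iota$ changes $\Delta(Z)_\iota$ by at most $\delta$. Evaluating along a maximizing sequence $(Z,V)$, we obtain $\sum_\iota(\Psi-\Psi_\iota)^2\le v:=2\delta^2/M$. By [18, Thm. 6.7], this implies $\mathbb P(\Psi>\mathbb E\Psi+t)\le e^{-t^2/(2v)}$.

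Take $t^2=2v\,(mn+J\log(eN/J))$. A union bound over the at most $(eN/J)^J$ sets $\mathcal J$ proves (3). ∎

## 3 Seed Length Analysis

We now show that no generator and no decoder can do better. The idea is to store ditherings in the columns of a RIP matrix. Given the seed, a suitable signal then places a block of measurements far from the quantization thresholds. A perturbation that affects only this block is invisible.

Define
$$
\mathcal S:=\{z\in\mathbb R:\operatorname{dist}(z,\delta\mathbb Z)\ge\delta/8\},\qquad L:=1+\lfloor\log_4(1/\delta)\rfloor,\qquad\theta_l:=4^{l-1}\delta/2.
$$
Then $L\ge\lambda/3$ and $\theta_L\le1/2$. The classical nested interval argument for lacunary sequences lets one matrix entry serve $L$ ditherings.

**Lemma 3.1 (Several scales in one entry).** *For any $c_1,\dots,c_L\in\mathbb R$, every closed interval of length one contains a point $\phi$ such that $\theta_l\phi+c_l\in\mathcal S$ for all $l\le L$.*

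*Proof.* Let $I$ be a closed interval of length $\delta/(2\theta_l)$, which equals one for $l=1$. The interval $\theta_lI+c_l$ has length $\delta/2$, so it meets at most one of the gaps of $\mathcal S$, each of length $\delta/4$. It thus contains a closed interval of length $\delta/8$ inside $\mathcal S$. The preimage of this interval has length $\delta/(2\theta_{l+1})$, and we iterate. ∎

Such constraints on the entries are compatible with the RIP.

**Lemma 3.2 (RIP with constrained entries).** *Let $p<n$, and let $U\in\mathbb R^{m\times p}$ satisfy $U^\top U=mI$. For $i\le m$ and $p<j\le n$, let $\Lambda_{ij}\subset\mathbb R$ meet every closed interval of length one. Then some $\Phi\in\mathcal R_\epsilon$ has $U$ as its first $p$ columns and $\Phi_{ij}\in\Lambda_{ij}\cap[-2,2]$ for all $j>p$.*

*Proof.* A centered law on $\{-a,b\}$, with $a,b\ge0$, has variance $ab$. The set $\Lambda_{ij}$ contains one such pair with $a,b\in[0,1]$, and one with $a,b\in[1,2]$. A mixture of the two laws has variance one. Draw the entries independently from these mixtures, and write $\Phi=(U\ \ G)$ and $B:=\frac1m\Phi^\top\Phi-I$.

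For a unit vector $z=(z',z'')\in\mathbb R^p\times\mathbb R^{n-p}$,
$$
z^\top Bz=\tfrac2m\langle Uz',Gz''\rangle+\big(\tfrac1m\|Gz''\|^2-\|z''\|^2\big).
$$
The inequalities of Hoeffding and Bernstein give $\mathbb P(|z^\top Bz|>\epsilon/2)\le4e^{-cm\epsilon^2}$. By polarization, a union bound and (2), some outcome satisfies $|u^\top Bv|\le\epsilon/2$ for all $u,v$ in a $\frac18$-net of $\mathcal K_4\cap\mathbb B^n$.

Let $\beta$ be the supremum of $|u^\top Bv|$ over $u,v\in\mathcal K_4\cap\mathbb B^n$. A difference of two elements of $\mathcal K_4$ is a sum of two orthogonal elements of $\mathcal K_4$. Hence $\beta\le\epsilon/2+2\sqrt2\,\beta/8$, and $\beta\le\epsilon$. ∎

**Proposition 3.3 (One matrix defeats many ditherings).** *Let $1\le p\le m/2$ be an integer, and set $J_p:=pL(n-p)\ge pn\lambda/6$. For any list of at most $J_p$ ditherings, there is $\Phi\in\mathcal R_\epsilon$ such that*
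$$
E(\Phi,\xi)\ge\frac{\delta}{30\sqrt p}
$$
*for every $\xi$ in the list. The same holds for every $\xi$ within $\ell_\infty$-distance $\delta/16$ of the list modulo $\delta\mathbb Z^m$. If $p=1$, all entries of $\Phi$ lie in $[-2,2]$.*

*Proof.* Choose disjoint sets $B_1,\dots,B_p$ of $h:=\lfloor m/p\rfloor$ rows each. Let the $a$-th column of $U$ be $\sqrt{m/h}\,\mathbf 1_{B_a}$. Label the ditherings by distinct triples $(a,j,l)$, with $a\le p$, $p<j\le n$ and $l\le L$, padding the list if necessary.

For $i\in B_a$ and $j>p$, define
$$
\Lambda_{ij}:=\{\phi:\ \theta_l\phi+\xi_i^{(a,j,l)}\in\mathcal S\ \text{ for all } l\le L\}.
$$
On the remaining rows, put $\Lambda_{ij}:=\mathbb R$. Lemmas 3.1 and 3.2 provide a matrix $\Phi\in\mathcal R_\epsilon$ obeying these constraints.

Suppose $\xi$ is within $\delta/16$ of $\xi^{(a,j,l)}$ modulo $\delta\mathbb Z^m$. Consider the signals
$$
x^\pm:=\theta_l\mathbf e_j\pm\frac\delta{20}\sqrt{\frac hm}\,\mathbf e_a\ \in\mathcal K\cap\mathbb B^n.
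$$
Their linear measurements agree outside $B_a$. For $i\in B_a$, the two quantizer inputs are $\theta_l\Phi_{ij}+\xi_i\pm\delta/20$. Their midpoint is at distance at least $\delta/16$ from $\delta\mathbb Z$. Thus $\mathsf A(x^+)=\mathsf A(x^-)$, and we conclude using $h/m\ge1/(2p)$. ∎

We can now answer the question of the introduction.

**Theorem 3.4 (Optimal seed length).** *Let $0<\rho\le1/60$ and $0<\zeta<1$. Assume (2) and $m\ge C\rho^{-2}(w+\log(1/\zeta))$. For sparse signals and for low-rank matrices, the least number $N^\star$ of seeds of a $(\rho,\zeta)$-universal generator satisfies*
$$
\log_2N^\star=\log_2n+2\log_2\frac1\rho+\log_2\frac1\zeta+\log_2\log\frac e\delta+O(1),
$$
*where $O(1)$ is bounded in absolute value by an absolute constant. The upper bound is attained by iterated PBP.*

*Proof.* Let $N\ge Cn\lambda/(\zeta\rho^2)$ and $J:=\lceil\zeta N\rceil$. Prop. 2.2 gives a generator for which the average of $\nu$ over any $J$ seeds is at most $\rho\delta/5$, for every $\Phi\in\mathcal R_\epsilon$. At most $J-1<\zeta N$ seeds can then have $\nu>\rho\delta/5$. For all other seeds, Lemma 2.1 gives error at most $\rho\delta$ after $\lceil\log_2(5/(\rho\delta))\rceil$ iterations.

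Conversely, consider a universal generator with $N$ seeds, and let $p:=\lfloor(60\rho)^{-2}\rfloor\in[1,m/2]$. By Prop. 3.3, some matrix has $E\ge2\rho\delta$ on $\min(N,J_p)$ seeds. Since $\zeta<1$, universality forces $\zeta N\ge J_p\ge cn\lambda/\rho^2$. ∎

For sparse signals, the dependence of (3) on $m$ is optimal as well.

**Proposition 3.5 (Limit for any dithering).** *In the sparse model, for any law of $\xi$, there is $\Phi\in\mathcal R_\epsilon$ such that, with probability at least $1/4$,*
$$
E(\Phi,\xi)\ge c\,\delta\min\Big\{1,\Big(\frac km\log\frac{en}{k\delta}\Big)^{1/2}\Big\}.
$$

*Proof.* Call $P\in\mathbb R^{h\times(n-1)}$ *admissible* if it has the following two properties.

- (a) $\|Pz\|\le C_1\sqrt{k\log(en/k)}\,\|z\|$ for all $4k$-sparse $z$, where $C_1$ is a large absolute constant.
- (b) With probability at least $1/4$ over $\xi$, some $(k-1)$-sparse $x$ with $\|x\|\le3/4$ satisfies $\operatorname{dist}((Px)_i+\xi_i,\delta\mathbb Z)\ge\delta/16$ for all $i\le h$.

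Deleting the last rows preserves admissibility. Given an admissible $P$ with $1\le h\le m/2$, set
$$
\Phi:=\begin{pmatrix}\sqrt{m/h}\,\mathbf 1&P\\0&G\end{pmatrix}.
$$
Here $G$ is chosen so that $G/\sqrt m$ has RIP constant at most $\epsilon/2$ on $4k$-sparse vectors. By (2), a rescaled Gaussian matrix will do.

With $P$ replaced by zero, $\Phi$ belongs to $\mathcal R_{\epsilon/2}$. By (a) and (2), $\|Pz\|\le\epsilon\sqrt m\|z\|/8$ on $4k$-sparse vectors, so $\Phi\in\mathcal R_\epsilon$. On the event in (b), the two signals $(\pm\frac\delta{20}\sqrt{h/m},\,x)$ have the same measurements. Hence $E\ge\frac\delta{20}\sqrt{h/m}$.

It therefore suffices to build admissible matrices with $h\ge ck\lambda$ and with $h\ge ck\log(en/k)$. We then keep the taller one, truncated to at most $m/2$ rows.

*First construction.* Take $h=(k-1)L$. Give each of the first $k-1$ columns its own $L$ rows, with entries $\sqrt k\,\theta_1,\dots,\sqrt k\,\theta_L$, and set all other entries to zero. The operator norm is at most $\sqrt k$. For every $\xi$, Lemma 3.1 gives coefficients with $|x_a|\le1/(2\sqrt k)$ that satisfy (b).

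*Second construction.* Let
$$
\kappa:=\lceil(k-1)/91\rceil,\qquad q:=\lfloor n/(2\kappa)\rfloor,\qquad h:=\lfloor\kappa\log q\rfloor.
$$
Then $\kappa q+h\le n-1$. Moreover $h\asymp k\log(en/k)$, since $n/k$ is large by (2). Take $P=(\Gamma\ \ \sqrt kI_h\ \ 0)$, with $\Gamma\in\mathbb R^{h\times\kappa q}$ standard Gaussian. The Gaussian operator norm bound and a union bound over supports give (a) with probability at least $3/4$.

Fix $\xi$, and let $\mathcal S_i:=\{g:\delta g/2+\xi_i\in\mathcal S\}$. The complement of $\mathcal S_i$ consists of intervals of length $1/2$ repeated with period 2. By unimodality, this complement has Gaussian measure at most $\frac12(\frac1{\sqrt{2\pi}}+\frac12)<\frac12$. So $\mathcal S_i$ has Gaussian measure $\pi_i\ge1/2$.

Split the columns of $\Gamma$ into $\kappa$ groups of size $q$. Let $\mathcal X$ be the set of vectors with exactly one nonzero entry, equal to $\kappa^{-1/2}$, in each group. Let $Y$ count the $z\in\mathcal X$ with $\Gamma z\in\prod_i\mathcal S_i$.

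If the supports of $z,z'\in\mathcal X$ share $j$ indices, then $(\Gamma z)_i$ and $(\Gamma z')_i$ are standard normal with correlation $j/\kappa$. Expanding the indicator of $\mathcal S_i$ in Hermite polynomials shows that both lie in $\mathcal S_i$ with probability at most
$$
\pi_i^2+\tfrac j\kappa\pi_i(1-\pi_i)\le\pi_i^2e^{j/\kappa}.
$$
The rows are independent, and for a uniformly chosen pair $(z,z')$ the overlap $j$ is binomial with parameters $(\kappa,1/q)$. Hence
$$
\mathbb EY^2/(\mathbb EY)^2\le\mathbb E\,e^{hj/\kappa}\le\mathbb E\,q^j\le2^\kappa,
$$
and $\mathbb P(Y>0)\ge2^{-\kappa}$.

The function $f(\Gamma):=\min_{z\in\mathcal X}\operatorname{dist}(\Gamma z,\prod_i\mathcal S_i)$ is 1-Lipschitz in the Frobenius norm. If its median $f_0$ is positive, Gaussian concentration gives $2^{-\kappa}\le\mathbb P(f=0)\le\frac12e^{-f_0^2/2}$. In all cases, $f_0^2\le2(\kappa-1)\log2$. Thus, with probability at least $1/2$, some $z\in\mathcal X$ satisfies $\operatorname{dist}((\Gamma z)_i,\mathcal S_i)\le1/8$ for all but $90(\kappa-1)$ rows.

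Use the coefficients $\delta z/2$ on the columns of $\Gamma$. This meets the requirement of (b) on all non-exceptional rows. Move each exceptional quantizer input into $\mathcal S$ using the corresponding column of $\sqrt kI_h$, with a coefficient of size at most $\delta/(8\sqrt k)$. The resulting $x$ has norm at most $5/8$ and at most $91\kappa-90\le k-1$ nonzero entries.

For each $\xi$, this event and (a) hold together with probability at least $1/4$. By Fubini's theorem, some $\Gamma$ makes $P$ admissible. ∎

**Theorem 3.6 (Minimax error on sparse signals).** *In the sparse model, under (2) and for every $N\ge1$,*
$$
\inf_{\xi^1,\dots,\xi^N}\ \sup_{\Phi\in\mathcal R_\epsilon}\ \frac1N\sum_{s=1}^NE(\Phi,\xi^s)\ \asymp\ \delta\min\Big\{1,\Big(\frac km\log\frac{en}{k\delta}+\frac nN\log\frac e\delta\Big)^{1/2}\Big\}.
$$

*Proof.* Since $m\le n$, we have $w\le2k\log(en/(k\delta))$. The upper bound follows from Lemma 2.1, Prop. 2.2 with $J=N$, and the bound $\nu\le\sqrt2\delta$ given by (4).

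For the lower bound, Prop. 3.5 supplies the first term. Let $p:=\lceil6N/(n\lambda)\rceil$. If $p\le m/2$, Prop. 3.3 applies to the whole generator and supplies the second term. Otherwise $n\lambda/N\le C/m$, and the first term dominates. ∎

For the independent dithering of [1], letting $J\to\infty$ in (6) gives $\mathbb E\,\nu(\Phi,\xi)\le C\delta\sqrt{w/m}$ for every $\Phi\in\mathcal R_\epsilon$. By Prop. 3.5, that dithering is minimax optimal on sparse signals among all laws. A table of order $mn\lambda/w$ vectors already has the same worst-case performance.

## 4 Results for standard generators

The optimal table of Sec. 2 is unstructured. We now consider structured generators, in the sparse model.

**A. Affine dithering:** Let $\xi_i=\delta(V_0+iV_1)\bmod\delta$, with $V_0,V_1$ independent and uniform on $[0,1)$. These entries are uniform and pairwise independent, which suffices for the mean square guarantee of [10]. It does not suffice for universality.

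Indeed, round $V_0$ to $\frac1{16}\mathbb Z$ and $V_1$ to $\frac1{16m}\mathbb Z$. Every draw is then within $\delta/16$ of a list of $256m$ vectors, modulo $\delta$. If $256m<n$, Prop. 3.3 with $p=1$ gives a RIP matrix with entries in $[-2,2]$ such that $E\ge\delta/30$ for every draw.

**B. Impact of linearity:** Call a generator with seeds $s\in\{0,1\}^b$ *linear* if there are $g_0,\dots,g_b\in\mathbb R^m$ such that
$$
\xi^s\in g_0+\sum_{l=1}^bs_lg_l+[0,\delta/2)^m+\delta\mathbb Z^m\qquad\text{for all }s.
$$
Linear congruential generators have this form, as one sees by writing the seed in binary. So does any generator for which the leading bit of each $\xi_i/\delta\in[0,1)$ is an $\mathbb F_2$-linear function of the seed: take $g_l\in\{0,\delta/2\}^m$.

**Theorem 4.1 (Failure of linear generators).** *Let $\delta\le k^{-1/2}$. For every linear generator with*
$$
b\le(k-1)\lfloor\log_2(n/k)\rfloor,
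$$
*there is $\Phi\in\mathcal R_\epsilon$ with entries in $[-2,2]$ such that $E(\Phi,\xi^s)\ge\delta/4$ for every seed $s$.*

*Proof.* We tabulate partial sums, as in the "four Russians" method. Split the bits into $k-1$ possibly empty groups, each of size at most $\log_2(n/k)$. For each group and each value of its bits, reserve one column $j\ge2$. Let $f^j$ be the corresponding partial sum of the $s_lg_l$, with $g_0$ added for the first group. This uses at most $(k-1)n/k\le n-1$ columns.

Apply Lemma 3.2 with $U=\mathbf 1$. Take $\Lambda_{ij}=-f^j_i/\delta+\mathbb Z$ on the reserved columns, and $\Lambda_{ij}=\mathbb R$ on the others.

Given $s$, let $x$ be $\delta$ times the sum of the $k-1$ basis vectors selected by its groups of bits. Then $\Phi x+\xi^s\in[0,\delta/2)^m+\delta\mathbb Z^m$. Hence $x$ and $x+\frac\delta2\mathbf e_1$ have the same measurements. Both are $k$-sparse, with norm at most $\delta\sqrt k\le1$. ∎

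For example, the Mersenne Twister [19] is $\mathbb F_2$-linear in its 19937-bit state. Thm. 4.1 applies to it when $k=2000$, $n\ge2^{10}k$ and $\delta\le1/45$, for every $m$ allowed by (2). The bad matrix depends on the generator, but not on the seed.

**C. An explicit generator:** Let $q:=2^{\lceil\log_2m\rceil}$. Evaluate a uniform polynomial of degree less than $t$ over $\mathbb F_q$ at $m$ distinct points. Read the coordinates of each value in an $\mathbb F_2$-basis as the binary digits of $\xi_i/\delta$. This generator is linear and uses $t\lceil\log_2m\rceil$ bits. Its entries are $t$-wise independent and uniform on $\frac\delta q\{0,\dots,q-1\}$. The covering argument of [2] adapts to it.

**Proposition 4.2 (LPD under limited independence).** *Let $t$ be even, with $Cw\le t\le m$. For every $\Phi\in\mathcal R_\epsilon$, this generator gives $\nu\le C\delta\sqrt{t/m}$ with probability at least $1-2e^{-t}$.*

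*Proof.* Write $\Delta_u:=\mathsf A(u)-\Phi u$ and $\eta:=t/m$. Take a net of $\mathcal K_2\cap\mathbb B^n$ of radius $\eta\delta\sqrt{t/(2m)}$. Since $t\ge Cw$, it can be chosen with at most $e^{t/2}$ points.

Fix net points $u',v'$. Each entry of $\Delta_{u'}$ has mean at most $\delta/q$ in absolute value, so $|\mathbb E\langle\Delta_{u'},\Phi v'\rangle|\le\sqrt2\delta$. The $t$-th central moment of this scalar product is the same as under full independence, hence at most $(C\delta\sqrt{tm})^t$. By Markov's inequality, $|\langle\Delta_{u'},\Phi v'\rangle|\le C\delta\sqrt{tm}$ except with probability $e^{-2t}$.

Let $Y$ count the entries of $\Phi u'+\xi$ within $\eta\delta$ of $\delta\mathbb Z$. Each entry qualifies with probability at most $3\eta$, so
$$
\mathbb P(Y\ge70t)\le\binom mt(3\eta)^t\Big/\binom{70t}t\le e^{-2t}.
$$
With probability at least $1-2e^{-t}$, both bounds hold over the whole net.

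Now let $u,v$ have nearest net points $u',v'$. Then $\|\Phi(u-u')\|\le\eta\delta\sqrt t$, so at most $t$ entries of $\Phi(u-u')$ exceed $\eta\delta$ in absolute value. Thus $\mathsf A(u)$ and $\mathsf A(u')$ differ in at most $71t$ entries, and (4) gives $\|\Delta_u-\Delta_{u'}\|^2\le72t\delta^2$. Finally,
$$
|\langle\Delta_u,\Phi v\rangle|\le|\langle\Delta_{u'},\Phi v'\rangle|+\sqrt{2m}\,\|\Delta_u-\Delta_{u'}\|+\delta\sqrt m\,\|\Phi(v-v')\|\le C\delta\sqrt{tm}.\qquad∎
$$

Hence $O(k\log(en/(k\delta))\log m)$ bits suffice for a linear generator to reach the error of the independent dithering. This matches Thm. 4.1 up to logarithmic factors.

## 5 Conclusion

Making uniform quantization compatible with all RIP matrices costs about $\log_2n$ random bits, plus two bits each time the error is halved. Iterated PBP attains this limit and, on sparse signals, the minimax error at every seed length. At fine resolutions, linear generators instead need a number of bits at least proportional to the sparsity.

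The optimal generator is not explicit, and there is an obstacle to making it so. For $\delta\le k^{-1/2}$, the proof of Thm. 4.1 defeats any generator whose leading-bit vectors are all sums, over $\mathbb F_2$, of at most $k-1$ among $n-1$ fixed vectors. The leading bits of a universal generator must therefore form a *sumset evasive* set in the sense of [20]. Explicit sets of this kind amount to lower bounds for static linear data structures, which [20] relates to matrix rigidity.

Our lower bounds concern the whole RIP class and uniform recovery. The matrices of Prop. 3.3 for large $p$, and those of Prop. 3.5, may have large entries. The exact seed length for bounded RIP matrices, and for the estimation of one fixed signal, is left open.
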